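\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\to}}

\begin{document}
\title{Random sums of free variables without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cS_N$ be a sum of $N$ free identically distributed self-adjoint variables, where $N$ is an independent random index. Bose and Vishwakarma approximated the moments of $\cS_N$ under moment conditions of all orders. We prove an approximation that holds for every law of the summands and of the index. For each $k\ge3$ there is an explicit constant $\alpha_k$ such that the Kolmogorov distance between $\cS_N$ and $\cS_k+\alpha_k(N-k)$, computed given $N$ and then averaged, is at most $2R$, where $R=\E[|N-k|/\max(N,k)]$. It is at least $R/152$ unless the summands have an atom of mass exceeding $1-1/k$. For summands in the Feller class, which contains every non-degenerate law with finite variance, the total variation distance is also $O(R)$. This fails for some laws outside that class. For row-wise identically distributed arrays whose indices tend to infinity in probability, we find all possible limit laws. We also characterize convergence to the semi-circle law when the index is concentrated or the sum is not centred.
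\end{abstract}

\section{Introduction}\label{sec1}
Consider independent identically distributed (iid) summands with mean $\alpha$ and variance $\theta^2\in(0,\infty)$. Let $N_n$ be a non-negative integer valued random variable (an \emph{index}), independent of the summands, with mean $\eta_n$ and variance $\gamma_n^2$. Put
\begin{equation}\label{not}
\sigma_n^2=\eta_n\theta^2+\gamma_n^2\alpha^2,\quad \delta_n=\frac{\alpha\gamma_n}{\sigma_n},\quad U_n=\frac{N_n}{\eta_n},\quad V_n=\frac{\alpha(N_n-\eta_n)}{\sigma_n}.
\end{equation}
Robbins \cite{Rob} showed that when $\alpha\ne0$ and $\sigma_n\to\infty$, the standardized sum of $N_n$ terms behaves like $V_n+\sqrt{1-\delta_n^2}\,Z$, with $Z$ an independent standard Gaussian variable. When $\alpha=0$, Gaussian scale mixtures appear. Converses and error bounds are given in \cite{FT,Dob}, and triangular arrays are treated in \cite{GF,SF,Sz,KK}.

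A free version was obtained recently by Bose and Vishwakarma. Let $\cS_m=a_1+\dots+a_m$, where the $a_i$ are free, self-adjoint and identically distributed with respect to a positive state $\varphi$. Write $\tilde\varphi=\E\varphi$ and $\tilde\cS_{N_n}=(\cS_{N_n}-\eta_n\alpha)/\sigma_n$, and let $s$ be a standard semi-circle variable independent of $N_n$.

\begin{theorem}[{\cite[Theorem 4.2]{BoV}}]\label{thm:BV}
Suppose $a_1$ has all moments and $\eta_n\to\infty$. Let $f$ be a polynomial in two variables.

\noindent(i) If $\alpha\ne0$ and $\E|V_n|^p=O(1)$ for every $p$, then
\begin{equation}\label{bv1}
\tilde\varphi f(\tilde\cS_{N_n},V_n)=\tilde\varphi f\big(V_n+\sqrt{1-\delta_n^2}\,s,\,V_n\big)+o(1).
\end{equation}
(ii) If $\alpha=0$ and $\E U_n^p=O(1)$ for every $p$, then
\begin{equation}\label{bv2}
\tilde\varphi f(\tilde\cS_{N_n},U_n)=\tilde\varphi f\big(\sqrt{U_n}\,s,\,U_n\big)+o(1).
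\end{equation}
\end{theorem}

Relation \eqref{bv1} combines two statements. First, the random sum splits into a sum of fixed length and a classically independent multiple of the index. Second, the sum of fixed length is nearly semi-circular. We show that the first statement needs no assumption on the summands, and we find the exact order of its error. Namely, for every law of $a_1$ and every $k\ge3$,
\begin{equation}\label{introbound}
\sup_x\big|\PP\{\cS_N\le x\}-\PP\{\cS_k+\alpha_k(N-k)\le x\}\big|\le2\,\E\frac{|N-k|}{\max(N,k)},
\end{equation}
where probabilities are computed under $\tilde\varphi$. The constant $\alpha_k$ replaces the mean, which need not exist. Theorem \ref{thm:main} strengthens \eqref{introbound} to a bound conditional on $N$. For that conditional distance it gives a matching lower bound, in the absence of an atom of mass exceeding $1-1/k$. For the Feller class it gives the same rate in total variation.

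We know of no work on this problem after \cite{BoV}. One can condition on the index and apply the free Berry--Esseen bounds of \cite{CG,MS}, or the local limit theorems of \cite{Wang,BWZ}. That route requires the sums of fixed length to be close to a limit law, and it carries the error of that approximation. Theorem \ref{thm:main} involves no limit law. Its closest classical relatives are Zaitsev's bounds on the distance between successive convolution powers \cite{Zai}, but the classical analogue of \eqref{introbound} is false (Example \ref{ex2}). Other comparisons between free convolution powers concern their supports \cite{Wil} and their tails \cite{Kit}.

Section \ref{sec2} lists the known results that we use, and Section \ref{sec3} constructs $\alpha_k$. In Section \ref{sec4} we state the main theorem. We deduce there that \eqref{bv1} and \eqref{bv2} hold for bounded continuous $f$ under second moments alone, and we recover Theorem \ref{thm:BV}. The main theorem is proved in Section \ref{sec5}. Section \ref{sec6} shows that, for arbitrary row-wise identically distributed arrays and indices tending to infinity, the two kinds of mixture seen in Theorem \ref{thm:BV} account for all limit laws. Section \ref{sec7} treats the central limit theorem (clt), and Section \ref{sec8} contains examples.

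\section{Preliminaries}\label{sec2}
We write $\cL(a)$ for the law of $a$, $\mu_s$ for the standard semi-circle law, and $\Rightarrow$ for weak convergence. The translate of a law $\rho$ by $c$ is $\rho+c$, and its dilation by $c$ is $D_c\rho$. The Kolmogorov distance is $d_K$, and $d_{TV}(\rho,\rho')=\sup_B|\rho(B)-\rho'(B)|$. The letters $C,c$ in estimates denote positive constants that may change from line to line.
\vskip5pt

\noindent\textbf{Random sums.} The $a_i$ are free self-adjoint variables, possibly unbounded, affiliated with a tracial $W^*$-probability space. Their common law $\mu$ is arbitrary. Thus $\cS_m$ has law $\mu_m=\mu^{\boxplus m}$, and $\cS_0=0$. As in \cite{BoV}, the index is independent of the summands, so
\[
\tilde\varphi f(\cS_N,N)=\sum_{m\ge0}\PP\{N=m\}\int f(x,m)\,\mu_m(dx).
\]
Free convolution is weakly continuous, preserves the stochastic order, and satisfies
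\begin{equation}\label{contr}
d_K(\rho\boxplus\nu,\rho'\boxplus\nu)\le d_K(\rho,\rho');
\end{equation}
see \cite[Section 4]{BV}. If $\mu$ has mean $\alpha$ and variance $\theta^2\in(0,\infty)$, then by \cite[Theorem 3.5]{Wang},
\begin{equation}\label{wang}
e_m:=d_{TV}\big(\cL((\cS_m-m\alpha)/(\theta\sqrt m)),\mu_s\big)\to0.
\end{equation}

\noindent\textbf{Subordination.} For $w\in\Cp$ let $G(w)=\int(w-x)^{-1}\mu(dx)$, $F=1/G$ and $K(w)=w-F(w)$. The Nevanlinna representation of $F$ gives a positive measure $\tau$ such that
\[
K(w)-K(w')=\int\frac{(w'-w)\,\tau(du)}{(w-u)(w'-u)},\qquad I(w):=-\frac{\Im K(w)}{\Im w}=\int\frac{\tau(du)}{|w-u|^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lip}
|K(w)-K(w')|\le|w-w'|\sqrt{I(w)I(w')},\qquad|K'(w)|\le I(w).
\end{equation}
The following facts are from \cite{BB1,BB2}; see also \cite[Section 2 and Proposition 4.3]{Hu}. The laws $\mu_m$ embed in a semigroup $\mu_t=\mu^{\boxplus t}$, $t\ge1$. For $t>1$, the function $H_t(w)=w+(t-1)K(w)$ maps
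\[
\Omega_t=\{w\in\Cp:\Im H_t(w)>0\}=\{w\in\Cp:I(w)<1/(t-1)\}
\]
conformally onto $\Cp$. Its inverse $\omega_t$ extends continuously to $\Cp\cup\R$. The reciprocal Cauchy transform $F_t=1/G_t$ of $\mu_t$ satisfies
\begin{equation}\label{sub}
F_t(z)=F(\omega_t(z))=\frac{t\omega_t(z)-z}{t-1}.
\end{equation}
The law $\mu_t$ has no singular continuous part, and $\mu_t(\{tx\})=(t\mu(\{x\})-t+1)_+$. Finally, $F_t(tx)=0$ if and only if $\mu(\{x\})\ge1-1/t$.
\vskip5pt

\noindent\textbf{Free infinite divisibility.} Let $k_n\to\infty$. By \cite[Section 3]{BP}, every weak limit $\nu$ of powers $\rho_n^{\boxplus k_n}$ is freely infinitely divisible. Moreover, $\rho_n^{\boxplus k_n}\Rightarrow\nu$ if and only if
\begin{equation}\label{bp}
k_n\int\frac{x}{1+x^2}\,\rho_n(dx)\quad\text{and}\quad k_n\frac{x^2}{1+x^2}\,\rho_n(dx)
\end{equation}
converge (the second weakly) to the L\'evy--Khintchine pair of $\nu$. Multiplying this pair by $u\ge0$ gives the pair of $\nu^{\boxplus u}$. A freely infinitely divisible $\nu$ has compact support if and only if its reciprocal Cauchy transform is the inverse of
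\begin{equation}\label{idH}
H(w)=w+\kappa_1+\int\frac{\tau_\nu(du)}{w-u}
\end{equation}
on $\{w\in\Cp:\Im H(w)>0\}$, for a finite compactly supported measure $\tau_\nu$. Its free cumulants then satisfy $\kappa_{j+2}=\int u^j\tau_\nu(du)$; see \cite{BV} and \cite[Lecture 13]{NS}.

\section{Centring of free sums}\label{sec3}
Throughout, $X$ is a classical random variable with law $\mu$.

\begin{lemma}\label{lem:centre}
Let $k\ge3$. There is a unique $\alpha_k\in\R$ with $\Re F_k(k\alpha_k)=0$. Away from the point $k\alpha_k$, the law $\mu_k$ has a density $p_k$, and
\begin{equation}\label{dens}
|x-k\alpha_k|\,p_k(x)\le\frac{k-1}{\pi(k-2)}\le\frac2\pi.
\end{equation}
If all atoms of $\mu$ have mass below $1-1/k$, then for some $v_k>0$ the point $w_k=\alpha_k+iv_k$ satisfies
\begin{equation}\label{wk}
F(w_k)=\frac{ikv_k}{k-1},\qquad K(w_k)=\alpha_k-\frac{iv_k}{k-1},\qquad I(w_k)=\frac1{k-1}.
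\end{equation}
\end{lemma}
\begin{proof}
We have $\omega_k'=1/(1+\zeta)$ with $\zeta=(k-1)K'(\omega_k)$, and $|\zeta|<1$ by \eqref{lip}. So $\Re\omega_k'>1/2$. By \eqref{sub}, $\Re F_k'>c_k:=(k-2)/(2k-2)$ on $\Cp$. Passing to the boundary, $\Re F_k(x')-\Re F_k(x)\ge c_k(x'-x)$ for real $x'>x$. This gives the existence and uniqueness of $\alpha_k$, and also $|\Re F_k(x)|\ge c_k|x-k\alpha_k|$.

Hence $G_k$ extends continuously to $\R\setminus\{k\alpha_k\}$. There $p_k=\Im F_k/(\pi|F_k|^2)\le1/(2\pi|\Re F_k|)$, which proves \eqref{dens}. Under the condition on atoms, $F_k(k\alpha_k)\neq0$. Then \eqref{wk} follows from \eqref{sub} with $w_k=\omega_k(k\alpha_k)$.
\end{proof}

\begin{remark}
The first identity in \eqref{wk} reads
\begin{equation}\label{student}
\E\frac{X-\alpha_k}{(X-\alpha_k)^2+v_k^2}=0,\qquad\E\frac{(X-\alpha_k)^2}{(X-\alpha_k)^2+v_k^2}=\frac1k.
\end{equation}
These are the likelihood equations for fitting to $\mu$ the location and scale of a Student law with $k-1$ degrees of freedom. So $\alpha_k$ is the location functional of \cite{KT}. If instead $\mu(\{x\})\ge1-1/k$ for some $x$, then $\alpha_k=x$.
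\end{remark}

For $x\in\R$ and $r>0$, put $g_x(r)=\|\min(1,|X-x|/r)\|_2$ and $g=g_0$.

\begin{lemma}\label{lem:I}
Let $w\in\Cp$, $v=\Im w$ and $Y=1/(w-X)$. Then
\begin{equation}\label{var}
I(w)=\E|F(w)Y-1|^2,\qquad v|G(w)|\sqrt{I(w)}\le g(v).
\end{equation}
If $\mu$ is non-degenerate, there is a constant $C$ depending only on $\mu$ such that
\begin{equation}\label{Flow}
g(|F(w)|)\le C\sqrt{I(w)},
\end{equation}
and consequently $\sup_{\Cp}|G_t|\to0$ as $t\to\infty$. If $\mu$ has mean $\alpha$ and variance $\theta^2$, then
\begin{equation}\label{Kmean}
|K(w)-\alpha|\le\theta\sqrt{I(w)}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\E[FY]=1$ and $\E|FY|^2=\Im F/v=1+I$, which gives the identity in \eqref{var}. It shows that $v|G|\sqrt I$ is the standard deviation of $vY$. The map $x\mapsto v/(w-x)$ is $1/v$-Lipschitz and its range has diameter $1$. Hence
\begin{equation}\label{vY}
\|vY-v/w\|_2\le g(v),
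\end{equation}
and the inequality in \eqref{var} follows.

Next,
\[
|FY-1|=\frac{|X-K|}{|F+K-X|}\ge\frac12\min\Big(1,\frac{|X-\Re K|}{|F|}\Big),
\]
so $g_{\Re K}(|F|)\le2\sqrt I$. For \eqref{Flow} it remains to check that $g\le Cg_x$ uniformly in $x$. Let $x_0$ be a median of $\mu$. Then $g_x(r)\ge2^{-1/2}\min(1,|x-x_0|/r)$, so $g_{x_0}\le(1+\sqrt2)g_x$ by the triangle inequality. Also $g(r)\le g_{x_0}(r)+\min(1,|x_0|/r)\le Cg_{x_0}(r)$, because $g_{x_0}(r)\ge g_{x_0}(1)\min(1,1/r)$ and $g_{x_0}(1)>0$. This proves \eqref{Flow}. As $g$ is positive and non-increasing, $\inf_{\Omega_t}|F|\to\infty$.

Finally, $\E[(w-X)FY]=F$ gives $K-\alpha=\E[(X-\alpha)(FY-1)]$, and \eqref{Kmean} follows.
\end{proof}

In particular, $|\alpha_k-\alpha|\le\theta/\sqrt{k-1}$ for large $k$ when the variance is finite.

\section{Random sums with non-random centring}\label{sec4}
For an index $N$ and an integer $k\ge3$, define
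\[
R(N,k)=\E\frac{|N-k|}{\max(N,k)},\qquad
\Delta_K(N,k)=\sum_{m\ge0}\PP\{N=m\}\,d_K\big(\mu_m,\ \mu_k+(m-k)\alpha_k\big).
\]
Define $\Delta_{TV}$ in the same way with $d_{TV}$. Then $\Delta_K$ bounds the left side of \eqref{introbound}, and $\Delta_{TV}$ is the total variation distance between the joint laws of $(\cS_N,N)$ and $(\cS_k+\alpha_k(N-k),N)$. Note that $R(N_n,k_n)\to0$ if and only if $N_n/k_n\toP1$.

A non-degenerate law belongs to the \emph{Feller class} \cite{Fel} if
\begin{equation}\label{feller}
\limsup_{r\to\infty}\frac{r^2\,\PP\{|X|>r\}}{\E[X^2;\,|X|\le r]}<\infty.
\end{equation}
This class contains the domain of attraction of every non-degenerate stable law, and hence all non-degenerate laws with finite variance. Our main result is proved in Section \ref{sec5}.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on $\R$, let $N$ be any index, and let $k\ge3$.
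\vskip3pt
\noindent(i) We have $\Delta_K(N,k)\le2R(N,k)$.
\vskip3pt
\noindent(ii) If no atom of $\mu$ has mass exceeding $1-1/k$, then for all real numbers $c_m$,
\[
\sum_{m\ge0}\PP\{N=m\}\,d_K(\mu_m,\mu_k+c_m)\ge\frac{R(N,k)}{152}.
\]
In particular, $\Delta_K(N,k)\ge R(N,k)/152$.
\vskip3pt
\noindent(iii) If $\mu$ is in the Feller class, then $\Delta_{TV}(N,k)\le C_\mu R(N,k)$, where $C_\mu$ depends only on $\mu$. If in addition $\mu$ has finite variance, the same holds with the mean of $\mu$ in place of $\alpha_k$.
\end{theorem}

\begin{remark}
Under the condition in (ii), the index alone determines $\Delta_K$ up to absolute constants, and no other drift, linear or not, improves the order. The constant $2$ in (i) cannot be replaced by a number below $1$ (Example \ref{ex1}). Part (iii) is false for general $\mu$ (Example \ref{ex3}), though we do not claim that \eqref{feller} is necessary for it.
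\end{remark}

The first corollary contains Theorem \ref{thm:BV}. We use the notation \eqref{not}.

\begin{corollary}\label{cor:fv}
Suppose $0<\theta^2<\infty$, $\gamma_n<\infty$ and $\eta_n\to\infty$.
\vskip3pt
\noindent(i) If $\alpha\ne0$, then \eqref{bv1} holds for every bounded continuous $f$. The total variation distance between the two joint laws in \eqref{bv1} tends to $0$ if and only if $U_n\toP1$.
\vskip3pt
\noindent(ii) If $\alpha=0$, then \eqref{bv2} holds for every bounded continuous $f$. The total variation distance between the two joint laws in \eqref{bv2} tends to $0$ if $N_n\toP\infty$.
\vskip3pt
\noindent(iii) Under the respective moment conditions of Theorem \ref{thm:BV}, \eqref{bv1} and \eqref{bv2} hold for every continuous $f$ of polynomial growth.
\end{corollary}
\begin{proof}
(i) Let $k=\lfloor\eta_n\rfloor$. Since $V_n$ determines $N_n$, the distance in question is the average over $m=N_n$ of $d_{TV}(\mu_m-m\alpha,D_{\theta\sqrt{\eta_n}}\mu_s)$. By \eqref{wang}, replacing the second law by $\mu_k-k\alpha$ changes this by $o(1)$, uniformly in $m$. Theorem \ref{thm:main} (ii) and (iii) then place the distance between $R(N_n,k)/152-o(1)$ and $C_\mu R(N_n,k)+o(1)$. This proves the second assertion.

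For the first, we may assume that $\delta_n^2$ converges. If the limit is below $1$, then $\gamma_n^2=O(\eta_n)$, so $U_n\toP1$ and we are done. If the limit is $1$, then $\tilde\cS_{N_n}-V_n$ and $\sqrt{1-\delta_n^2}\,s$ both have second moment $1-\delta_n^2\to0$. As $\E V_n^2\le1$, both sides of \eqref{bv1} equal $\E f(V_n,V_n)+o(1)$.

(ii) Given $N_n=m\geq1$, the total variation distance is $e_m$, which gives the second assertion. It also shows that the event $\{U_n>\epsilon\}$ contributes $o(1)$ to the error in \eqref{bv2}. On $\{U_n\le\epsilon\}$, both first coordinates have conditional second moment at most $\epsilon$. So the contribution of this event is small with $\epsilon$, uniformly in $n$.

(iii) By the moment--free cumulant formula, $\varphi((\cS_m-m\alpha)^{2p})\le C_pm^p$. In both cases, every moment of $N_n/\sigma_n^2$ is bounded. Hence so is every moment of each variable in \eqref{bv1}, respectively \eqref{bv2}. Now truncate $f$ and apply (i) or (ii).
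\end{proof}

The moments of a self-adjoint variable under a positive state are those of some probability measure. So (iii) also covers the algebraic setting of Theorem \ref{thm:BV}.

Since Theorem \ref{thm:main} (i) is uniform in $\mu$, the law of the summands may depend on $n$. Let $\cS_{n,m}$ be the sum of $m$ free variables with an arbitrary common law $\mu^{(n)}$. Given $k_n\ge3$ and $A_n\in\R$, let $\alpha^{(n)}$ be the constant $\alpha_{k_n}$ of $\mu^{(n)}$, and set
\begin{equation}\label{TW}
T_n=\cS_{n,k_n}-A_n,\qquad W_n=\alpha^{(n)}(N_n-k_n).
\end{equation}
The next result is a moment-free counterpart of \cite[Corollary 4.1]{BoV}.

\begin{corollary}\label{cor:array}
Suppose $N_n/k_n\toP1$. Then $(\cS_{n,N_n}-A_n,W_n)$ converges weakly if and only if $T_n$ and $W_n$ converge weakly, to $T$ and $W$ say. The limit is $(T+W,W)$ with $T$ and $W$ classically independent.
\end{corollary}
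\begin{proof}
By Theorem \ref{thm:main} (i), the joint distribution function of $(\cS_{n,N_n}-A_n-W_n,W_n)$ is uniformly within $2R(N_n,k_n)$ of the product of the distribution functions of $T_n$ and $W_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec5}
Each assertion is an average over the law of $N$. So it suffices to treat $N\equiv m$ with $m\ne k$. Write $R=|m-k|/\max(m,k)$.

We begin with a comparison of sample means. It combines the Nica--Speicher description of free compressions with the standard interlacing argument.

\begin{lemma}\label{lem:comp}
For integers $m,k\ge1$, we have $d_K(D_{1/m}\mu_m,D_{1/k}\mu_k)\le R$.
\end{lemma}
\begin{proof}
By symmetry assume $m>k$, and by \eqref{contr} assume that $\mu$ has compact support. Let $a$ have law $D_{1/k}\mu_k$, and let $p$ be a projection free from $a$ with $\varphi(p)=\lambda=k/m$. By \cite[Lecture 14]{NS}, the law of $pap$ in the compressed algebra is $D_\lambda\big((D_{1/k}\mu_k)^{\boxplus1/\lambda}\big)=D_{1/m}\mu_m$.

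Let $A$ and $B$ be the distribution functions of these two laws. Let $e\le p$ be the spectral projection of $pap$ for $(-\infty,y]$, and $e'$ that of $a$ for $(y,\infty)$. A unit vector $\xi$ in both ranges would satisfy $y<\langle a\xi,\xi\rangle\le y$. So $e\wedge e'=0$ and $\varphi(e)+\varphi(e')\le1$, that is, $\lambda B(y)\le A(y)$. Exchanging the half-lines gives $\lambda(1-B(y))\le1-A(y)$. Hence $|A-B|\le1-\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (i)}]
We may assume $R<1/2$. After translating $\mu$, we may also assume $\alpha_k=0$. By Lemma \ref{lem:comp}, $d_K(\mu_m,D_{m/k}\mu_k)\le R$. Integrating \eqref{dens} between $x$ and $xk/m$ gives
\[
d_K(D_{m/k}\mu_k,\mu_k)\le\frac2\pi\Big|\log\frac mk\Big|=\frac2\pi\log\frac1{1-R}\le\frac{4\log2}{\pi}R\le R.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (ii)}]
We first prove a concentration bound of Kolmogorov--Rogozin type. The law $\rho=\mu_k$ has no atom. So there is a shortest closed interval of $\rho$-mass at least $1/2$, and its length $L$ is positive.

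Apply \eqref{var} to $\rho$ in place of $\mu$, with $t\ge19$ and $w\in\Omega_t$. By Chebyshev's inequality, $|F(w)Y-1|\le1/3$ with probability at least $1-9/(t-1)\ge1/2$. On this event, $(w-X)/F(w)$ lies in the disc with diameter $[3/4,3/2]$. Thus $X$ lies in a fixed interval of length at most $3|F(w)|/4$, and so $|F(w)|\ge4L/3$. By \eqref{sub}, $\rho^{\boxplus t}$ has a density bounded by $3/(4\pi L)$. It therefore gives mass below $1/4$ to every interval of length $L$.

Let $\bar d(\rho,\rho')=\inf_{x}d_K(\rho,\rho'+x)$, which is a pseudometric. We have shown that
\[
\bar d(\mu_M,\mu_k)\ge1/8\qquad\text{for all }M\ge19k.
\]
Put $j=|m-k|$. By \eqref{contr}, $\bar d(\mu_{i+j},\mu_i)\le\bar d(\mu_m,\mu_k)$ for every $i\ge k$. Take $\ell=\lceil18k/j\rceil$, so that $\ell\le19/R$. The triangle inequality gives
\[
\frac18\le\bar d(\mu_{k+\ell j},\mu_k)\le\ell\,\bar d(\mu_m,\mu_k)\le\frac{19}{R}\,\bar d(\mu_m,\mu_k).\qedhere
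\]
\end{proof}

For (iii) we need the length of the curves $\Gamma=\omega_t(\R+iy)$. The region above $\Gamma$ turns out to be hyperbolically convex. Length bounds for such regions go back to \cite{BF}; we give a direct proof.

\begin{lemma}\label{lem:len}
Let $t>1$ and $y>0$. For every non-increasing $f\ge0$,
\[
\int_\Gamma f(|w|)\,|dw|\le6\int_0^\infty f(r)\,dr.
\]
\end{lemma}
\begin{proof}
A point $w=\xi+iv\in\Cp$ lies on $\Gamma$ if and only if $(t-1)I(w)+y/v=1$. With $q=\xi^2+v^2$ and $\hat\tau(du)=(t-1)\tau(du)+(y/\pi)\,du$, this reads
\[
\Phi(\xi,q):=\int\frac{\hat\tau(du)}{q-2\xi u+u^2}=1.
\]
On $\{q>\xi^2\}$ the function $\Phi$ is smooth and convex. It decreases from $\infty$ to $0$ in $q$, with $\partial_q\Phi<0$. So $\Gamma$ is the graph of a smooth function $v(\xi)>0$. The function $q(\xi)=\xi^2+v(\xi)^2$ is convex, because its epigraph is $\{\Phi\le1\}$. That is, $vv''\ge-\Lambda^2$, where $\Lambda=\sqrt{1+v'^2}$. Hence
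\[
\Big(\frac{vv'}{\Lambda}\Big)'=\frac{v'^2}{\Lambda}+\frac{vv''}{\Lambda^3}\ge\Lambda-\frac2\Lambda\ge\Lambda-2.
\]
The set $\{\xi:q(\xi)\le r^2\}$ is an interval contained in $[-r,r]$, and $v\le r$ on it. Integrating over it shows that $\Gamma\cap\{|w|\le r\}$ has length at most $4r+2r$. The claim follows by integrating over the level sets of $f$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main} (iii)}]
Constants depend only on $\mu$. If $k$ is bounded, or $m\notin[k/2,2k]$, then $R$ is bounded below and there is nothing to prove. So let $k$ be large and $k/2\le m\le2k$.
\vskip3pt
\noindent\emph{Step 1: the scale.} We have $g(r)^2=2r^{-2}\int_0^ru\,\PP\{|X|>u\}\,du$. Hence $-r(g^2)'=2r^{-2}\E[X^2;|X|\le r]$ almost everywhere. By \eqref{feller}, this is at least $2\beta g^2$ for $r\ge r_0$, with some $\beta\in(0,1)$ and $r_0\ge1$. Thus
\begin{equation}\label{decay}
g(r')\le(r/r')^\beta g(r),\qquad r'\ge r\ge r_0.
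\end{equation}
Define $b\ge r_0$ by $g(b)=k^{-1/2}$. By \eqref{var} and \eqref{wk}, $g(v_k)^2\ge(k-1)/k^2$. So $v_k\le Cb$ by \eqref{decay}. By \eqref{student}, $\PP\{|X-\alpha_k|>v_k\}\le2/k$, so $\alpha_k$ is within $v_k$ of a median of $\mu$. Therefore $|w_k|\le Cb$.
\vskip3pt
\noindent\emph{Step 2: bounds on $K$ and $F$.} Let $w\in\Cp$ satisfy $I(w)\le4/k$, and put $r=\max(|w|,b)$. We claim that
\begin{equation}\label{KF}
|K(w)-\alpha_k|\le\frac Ck\,b^\beta r^{1-\beta},\qquad|F(w)|\ge cr.
\end{equation}
For $u\ge b$, \eqref{vY} gives $|uG(iu)|\ge1-g(u)\ge1/2$. By \eqref{var} and \eqref{decay},
\[
I(iu)\le4g(u)^2\le\frac4k(b/u)^{2\beta}.
\]
Using \eqref{lip} and $(b/u)^{2\beta}\le(b/u)^\beta$, we get
\[
|K(w)-K(ib)|\le2r\sqrt{I(w)I(ir)}+\int_b^rI(iu)\,du\le\frac Ck\,b^\beta r^{1-\beta}.
\]
This applies to $w_k$ as well. With \eqref{wk} and Step 1, it gives $|\alpha_k-K(ib)|\le Cb/k$. The first bound in \eqref{KF} follows.

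By \eqref{Flow}, $g(|F(w)|)\le Ck^{-1/2}$. For large $k$ this forces $|F(w)|\ge r_0$, and then \eqref{decay} gives $|F(w)|\ge cb$. Also $|F(w)|\ge|w|-|K(w)|\ge r/2-Cb$. These two bounds together prove the second part of \eqref{KF}.
\vskip3pt
\noindent\emph{Step 3: differentiation along the semigroup.} Let $t\in[k/2,2k]$, $z\in\Cp$ and $w=\omega_t(z+t\alpha_k)$. Then $\hat G_t(z):=G(w)$ is the Cauchy transform of $\mu_t-t\alpha_k$, and $I(w)\le4/k$. The point $w$ is the unique solution in $\Cp$ of
\[
w+(t-1)K(w)=z+t\alpha_k.
\]
By the implicit function theorem, $\partial_tw=-(K(w)-\alpha_k)\,\partial_zw$. Moreover, $|G'|=|1-K'|/|F|^2\le2/|F|^2$ at $w$. As $z$ runs over $\R+iy$, the point $w$ runs once over $\Gamma$. So \eqref{KF} and Lemma \ref{lem:len} give
\[
\int_\R|\partial_t\hat G_t(x+iy)|\,dx\le\int_\Gamma\frac{2|K(w)-\alpha_k|}{|F(w)|^2}\,|dw|
\le\frac Ck\int_0^\infty\frac{b^\beta\,dr}{\max(r,b)^{1+\beta}}\le\frac Ck,
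\]
uniformly in $t$ and $y$. Now integrate in $t$ between $k$ and $m$, and take imaginary parts. The convolutions of $\mu_m-m\alpha_k$ and $\mu_k-k\alpha_k$ with the Poisson kernel at height $y$ are within $C|m-k|/k\le2CR$ in $L^1$. Letting $y\downarrow0$ proves the bound, since $d_{TV}$ is weakly lower semicontinuous.

If the variance is finite, \eqref{Kmean} gives $|K(w)-\alpha|\le2\theta/\sqrt k$. This is at most $Cb/k$, because $g(b)\ge g(1)/b$. So \eqref{KF}, and with it Step 3, holds with $\alpha$ in place of $\alpha_k$.
\end{proof}

\section{Limit laws of random sums}\label{sec6}
We now drop the assumption that the index is concentrated. Part (i) below is a free form of the transfer theorem of \cite{GF}. The use of quantiles of the index in the converse follows the classical arguments of \cite{Sz,KK}.

\begin{theorem}\label{thm:lim}
Let the laws $\mu^{(n)}$ be arbitrary, and let $A_n\in\R$.
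\vskip3pt
\noindent(i) Suppose that for some integers $k_n\to\infty$ and reals $c_n$,
\begin{equation}\label{hyp}
\cL(\cS_{n,k_n}-k_nc_n)\Rightarrow\nu,\qquad(N_n/k_n,\ c_nN_n-A_n)\Rightarrow(U,V).
\end{equation}
Then $(\cS_{n,N_n}-A_n,\ N_n/k_n,\ c_nN_n-A_n)\Rightarrow(Z,U,V)$, where the law of $Z$ given $(U,V)$ is $\nu^{\boxplus U}+V$.
\vskip3pt
\noindent(ii) Conversely, suppose $N_n\toP\infty$ and $\cS_{n,N_n}-A_n$ is tight. Then every subsequence has a further subsequence along which \eqref{hyp} holds for suitable $k_n\to\infty$ and $c_n$.
\vskip3pt
\noindent(iii) The possible weak limits of $\cS_{n,N_n}-A_n$ with $N_n\toP\infty$ are exactly the laws
\[
\nu*\lambda\qquad\text{and}\qquad\E[\nu^{\boxplus U}]+A.
\]
Here $\nu$ is freely infinitely divisible, $\lambda$ is any law, $U\ge0$ is any random variable, $A\in\R$, and $*$ is classical convolution.
\end{theorem}
\begin{proof}
(i) Put $\rho_n=\mu^{(n)}-c_n$. If $j_n/k_n\to u\in[0,\infty)$, then $\rho_n^{\boxplus j_n}\Rightarrow\nu^{\boxplus u}$. For $j_n\to\infty$ this follows from \eqref{bp}. For bounded $j_n$ it holds because \eqref{bp} forces $\rho_n$ to converge to the point mass at $0$. Given $N_n$, the variable $\cS_{n,N_n}-A_n$ has law $\rho_n^{\boxplus N_n}+(c_nN_n-A_n)$. Now apply Skorokhod's representation to the pair in \eqref{hyp}, and use bounded convergence.

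(ii) Let $Q(\rho,L)=\sup_x\rho((x,x+L])=d_K(\rho,\rho+L)$. By \eqref{contr}, $q_n(m,L):=1-Q(\cL(\cS_{n,m}),L)$ is non-decreasing in $m$. Tightness gives $\epsilon(L):=\sup_n\E q_n(N_n,L)\to0$ as $L\to\infty$. Moreover,
\begin{equation}\label{quant}
\PP\{N_n\ge m\}\,q_n(m,L)\le\epsilon(L).
\end{equation}
For $i\ge2$, let $k_n^{(i)}$ be the least $m$ with $\PP\{N_n\le m\}\ge1-1/i$. Then $k_n^{(i)}\to\infty$, and \eqref{quant} gives $q_n(k_n^{(i)},L)\le i\epsilon(L)$. So the sums of $k_n^{(i)}$ terms, centred at their medians, are tight. Pass to a subsequence along which they converge for every $i$, to $\nu_i$ say.

Suppose first that every $\nu_i$ is degenerate. Take $k_n=k_n^{(i_n)}$, with $i_n\to\infty$ so slowly that the centred sums still converge to $0$. Then $\PP\{N_n\le k_n\}\to1$.

Otherwise, fix $i$ with $\nu=\nu_i$ non-degenerate, and take $k_n=k_n^{(i)}$. Given $L$, Lemma \ref{lem:I} provides an integer $M$ such that $\nu^{\boxplus M}$ has a density bounded by $1/(3L)$. Then $q_n(Mk_n,L)\ge1/2$ for large $n$. By \eqref{quant}, $\limsup\PP\{N_n\ge Mk_n\}\le2\epsilon(L)$.

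In both cases $N_n/k_n$ is tight, so we may assume that it converges weakly. Let $k_nc_n$ be the chosen median of $\cS_{n,k_n}$. Part (i), applied to the centred summands, shows that $\cS_{n,N_n}-c_nN_n$ is tight. Hence $c_nN_n-A_n$ is tight, and one more extraction gives \eqref{hyp}.

(iii) By (ii), we may assume \eqref{hyp}. If $U$ is a constant $u$, the limit is $\nu^{\boxplus u}*\cL(V)$. If $U$ is not constant, tightness of $k_nc_n(N_n/k_n)-A_n$ forces $k_nc_n$ and $A_n$ to be bounded. Then $V=cU+A$ for some reals $c$ and $A$, and the limit is $\E[(\nu+c)^{\boxplus U}]+A$.

All these laws occur, by (i) with $k_n=n^2$. For the first kind, take $\mu^{(n)}=\nu^{\boxplus1/n^2}+1/n$, $A_n=n$ and $N_n=(n^2+\lfloor nV\rfloor)_+$, where $V$ has law $\lambda$. For the second, take $\mu^{(n)}=\nu^{\boxplus1/n^2}$, $A_n=-A$ and $N_n=n+\lfloor n^2U\rfloor$.
\end{proof}

\section{Central limit theorem for random sums}\label{sec7}
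A sufficient condition for the clt is given in \cite[Corollary 4.2]{BoV}. We give necessary and sufficient conditions in two situations. The second is a free counterpart of the problem studied in \cite{SF}. We do not settle the case where the sum is centred and the index is not concentrated.

\begin{theorem}\label{thm:clt}
Let the laws $\mu^{(n)}$ be arbitrary.
\vskip3pt
\noindent(i) Suppose $k_n\to\infty$ and $N_n/k_n\toP1$, and let $T_n,W_n$ be as in \eqref{TW}. Then $\cS_{n,N_n}-A_n\Rightarrow s$ if and only if every subsequence has a further subsequence along which, for some reals $d_n$, one of $T_n-d_n$ and $W_n+d_n$ converges weakly to $s$ and the other to $0$.
\vskip3pt
\noindent(ii) Suppose $N_n\toP\infty$. Then $\cS_{n,N_n}\Rightarrow s$ if and only if there are integers $k_n$ with $N_n/k_n\toP1$ and $\cS_{n,k_n}\Rightarrow s$.
\end{theorem}

In the classical case, a Gaussian limit can be shared between the summands and the index. The next lemma rules this out for the semi-circle law.

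\begin{lemma}\label{lem:rigid}
If $\nu$ is freely infinitely divisible and $\nu*\lambda=\mu_s$, then $\nu$ or $\lambda$ is degenerate.
\end{lemma}
\begin{proof}
Suppose neither is degenerate. Both have compact support. Their characteristic functions are entire of exponential type, and their product $J_1(2x)/x$ has only real zeros, where $J_1$ is the Bessel function. The real zeros of a characteristic function are symmetric about $0$. By Hadamard's theorem, we may therefore translate $\nu$ and $\lambda$ in opposite directions so that both are symmetric. Let $[-r,r]$ and $[-\ell,\ell]$ be the convex hulls of their supports. Then $r,\ell>0$ and $r+\ell=2$.

In this proof $G$ and $F$ refer to $\nu$, and $H$ is as in \eqref{idH}. Here $\kappa_1=0$, and $\tau_\nu\ne0$ is symmetric. With $w=F(z)$, we have $G'(z)=-1/(w^2H'(w))$. Let $G_s(z)=(z-\sqrt{z^2-4})/2$ be the Cauchy transform of $\mu_s$. Then
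\begin{equation}\label{mix}
G_s'(z)=\int G'(z-u)\,\lambda(du).
\end{equation}

\emph{The law $\lambda$ has atoms at $\pm\ell$.} The function $F$ maps $(r,\infty)$ increasingly onto some interval $(w_0,\infty)$ with $w_0\ge0$. So $H$ is real there, and $\tau_\nu$ is supported in $[-w_0,w_0]$. We have $w_0>0$, since otherwise $H(w_0+)=\infty$, whereas $H(w_0+)=r$. On bounded parts of $(w_0,\infty)$ we have $H'>0$ and $H''\ge c$. Thus, for $w=F(r+\epsilon)$ and bounded $\epsilon>0$,
\[
\epsilon=H(w)-H(w_0+)\le H'(w)(w-w_0)\le H'(w)^2/c.
\]
Hence $0<-G'(r+\epsilon)\le C\epsilon^{-1/2}$. On the other hand, $-\sqrt\epsilon\,G_s'(2+\epsilon)\to1/2$ as $\epsilon\downarrow0$. By dominated convergence in \eqref{mix},
\[
-\lambda(\{\ell\})\sqrt\epsilon\,G'(r+\epsilon)\to1/2.
\]
So $p:=\lambda(\{\ell\})=\lambda(\{-\ell\})>0$, and $G'(r+\epsilon)\to-\infty$.

\emph{The function $\Re G'$ is bounded above on $B=\{z\in\Cp:|z|\le5\}$.} Since $p(\nu+\ell)\le\mu_s$, the law $\nu$ has a bounded density. As $\nu$ is a third free convolution power, $F$ is continuous on $\Cp\cup\R$ and has at most one zero. By symmetry this zero could only be $0$. But $|G(iy)|=|\Im G(iy)|$ is bounded, so there is no zero. Thus $c\le|w|\le C$ for $w\in F(B)$.

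Write $v=\Im w$. From $\Im H(w)>0$ we get $\int|w-u|^{-2}\tau_\nu(du)<1$, and therefore
\[
\Re H'(w)\ge2v^2\int|w-u|^{-4}\tau_\nu(du)\ge cv^2.
\]
If $v\ge|w|/2$, then $|H'(w)|\ge c$ and $|G'|\le C$. If $v<|w|/2$, then $\Re(w^2)\ge c$, and
\[
\Re(w^2H'(w))\ge cv^2-Cv|H'(w)|\ge-C|H'(w)|^2.
\]
In both cases $\Re G'\le C$.

Finally, take $z=r-\ell+\epsilon+iy$ in \eqref{mix}, and let $y\downarrow0$. For small $\epsilon$ the point $r-\ell+\epsilon$ lies in $(-2,2)$, where $\Re G_s'=1/2$. Separating the atom at $-\ell$ gives $1/2\le C+p\,G'(r+\epsilon)$. This is impossible as $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}}]
(i) By Theorem \ref{thm:main} (i), the convergence is equivalent to $\cL(T_n)*\cL(W_n)\Rightarrow\mu_s$. So the condition is sufficient. Conversely, let $d_n$ be a median of $T_n$. The factors of a tight sequence of classical convolutions are tight after centring. Hence, along a subsequence, $\cL(T_n-d_n)\Rightarrow\nu$ and $\cL(W_n+d_n)\Rightarrow\lambda$. Here $\nu$ is freely infinitely divisible and $\nu*\lambda=\mu_s$. Apply Lemma \ref{lem:rigid}, and adjust $d_n$ by a constant.

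(ii) Sufficiency is Theorem \ref{thm:lim} (i) with $c_n=A_n=0$. For necessity, pass to a subsequence along which \eqref{hyp} holds with $A_n=0$ and $c_n$ of constant sign. If $U=0$ almost surely, the limit is $\cL(V)$, which is carried by a half-line starting at $0$. So $\PP\{U>0\}>0$, and $k_nc_n$ is bounded. After a further extraction and a translation of $\nu$, we may take $c_n=0$.

Thus $\mu_s=\E[\nu^{\boxplus U}]$. The law $\nu$ is non-degenerate, for otherwise this mixture would again be carried by such a half-line. Since $\nu^{\boxplus U}$ is almost surely supported in $[-2,2]$, the law $\nu$ has compact support and $U$ is bounded. Comparing first moments gives $\kappa_1=0$. The second and fourth moments give
\[
\kappa_2\E U=1,\qquad\kappa_4\E U+2\kappa_2^2\E U^2=2.
\]
As $\kappa_4\ge0$, the variable $U$ is a constant $u>0$, and $\nu^{\boxplus u}=\mu_s$. Hence the least median $m_n$ of $N_n$ satisfies $N_n/m_n\toP1$ and $\cS_{n,m_n}\Rightarrow s$ along the subsequence. Since $m_n$ does not depend on the subsequence, both limits hold along the full sequence.
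\end{proof}

\section{Some examples}\label{sec8}
\begin{example}\label{ex1}
Let $m>k\ge3$, and let $\mu$ put mass $1-1/m$ at $0$ and $1/m$ at $1$. Then $\alpha_k=0$, $\mu_k(\{0\})=1-k/m$ and $\mu_m(\{0\})=0$. Both laws are carried by $[0,\infty)$. So for $N\equiv m$ we have $\Delta_K\ge1-k/m=R$. Hence the best constant in Theorem \ref{thm:main} (i) lies between $1$ and $2$.
\end{example}

\begin{example}\label{ex2}
Let $S_m$ be a classical sum of $m$ independent symmetric signs. Let $k$ be even, and put $q=\PP\{S_k=0\}\sim\sqrt{2/(\pi k)}$. For $x\ge0$ we have $\PP\{S_{k+1}<x\}\ge1/2$, while $\PP\{S_k+x<x\}=(1-q)/2$. By symmetry, $d_K(\cL(S_{k+1}),\cL(S_k+x))\ge q/2$ for every real $x$. Since $R=1/(k+1)$, no drift makes \eqref{introbound} true for independent summands.
\end{example}

\begin{example}\label{ex3}
Let $\mu$ put mass $p_j=1/(j(j+1))$ at $x_j=(j!)^{20}$, for $j\ge1$. Let $N\equiv m=k+\lfloor k^{2/3}\rfloor$, so that $R(N,k)\to0$. We show that
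\[
\liminf_{k\to\infty}\Delta_{TV}(N,k)\ge1/20.
\]
Let $k$ be large, $t\in\{k,m\}$ and $J=20k$. Put $y_j=\sqrt{x_jx_{j+1}}$ and $y=y_{J-1}$. The law $\mu_t$ has a density. By \eqref{sub}, this density is positive only at points $H_t(w)$ with $w\in\Cp$ and $I(w)=1/(t-1)$. We locate these points.

Suppose $y_{j-1}\le|w|\le y_j$ with $j\ge J$. Put $Z=w/(w-X)$ and $\zeta=w/(w-x_j)$. Then $Z=1+O(j^{-10})$ on $\{X<x_j\}$, and $Z=O(j^{-10})$ on $\{X>x_j\}$. So
\begin{equation}\label{EZ}
\E Z=wG(w)=1-1/j+p_j\zeta+O(j^{-10}),\qquad I(w)=\E|Z/\E Z-1|^2.
\end{equation}
Assume $I(w)=1/(t-1)$. The contribution of $\{X<x_j\}$ to $I(w)$ shows that $\E Z=1+O(k^{-1/2})$. That of $\{X=x_j\}$ then shows that $|\zeta|\le Cj/\sqrt k$. Hence $\E Z=1-1/j+O(1/(j\sqrt k))$. It follows that $\{X\ne x_j\}$ contributes at most $2/j\le1/(2(t-1))$ to $I(w)$, and so $|\zeta|\ge cj/\sqrt k$. Therefore $w=x_j(1+O(\sqrt k/j))$. Since $K(w)=w(1-1/\E Z)$, we obtain
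\begin{equation}\label{bump}
H_t(w)=x_j\big(1-t/j+O(\sqrt k/j)\big).
\end{equation}
In this range $F(w)=w/\E Z$ has positive real part. So \eqref{wk} forces $|\alpha_k|\le|w_k|\le y$.

At the point $iy$ we have $|\zeta|\le1$, and \eqref{EZ} gives $I(iy)\le2/J$ and $|H_t(iy)|\le2y$. By \eqref{lip}, $|H_t(w)|\le6y$ whenever $|w|\le y$ and $I(w)=1/(t-1)$. Thus $\mu_t$ is carried by $[-6y,6y]$ and the intervals described in \eqref{bump}.

Now $m-k$ is much larger than $\sqrt k$. Also, the shift $|(m-k)\alpha_k|\le kJ^{-10}x_J$ is negligible compared with $x_j\sqrt k/j$ for all $j\ge J$. So $\mu_m$ and $\mu_k+(m-k)\alpha_k$ are mutually singular on $[x_J/2,\infty)$.

Finally, $\mu$ stochastically dominates the law with mass $1/J$ at $x_J$ and the rest at $0$. After division by $x_J$, the $m$th free power of that law converges to the free Poisson law of rate $1/20$. This limit has mass $1/20$ above $(1-1/\sqrt{20})^2>1/2$. Hence $\liminf\mu_m([x_J/2,\infty))\ge1/20$, which proves the claim.
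\end{example}

\end{document}
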